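\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\wh}{\widehat}
\newcommand{\dist}{\operatorname{dist}}

\title{The Typical Number of Directional Stationary Solutions\\ in High-Dimensional Difference-Max Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares piecewise affine regression has finitely many directional stationary values. We determine how many there are near the true parameter, for a typical data set, when the inputs are Gaussian, their dimension $d$ is large and the noise level $\sigma$ is small. If $\sigma d\to\infty$, the number is $2^{(1+o(1))\lambda}$ with probability tending to one, where $\lambda$ is an explicit constant times $\sigma d$. If $\sigma d$ converges, the number converges in law to $2^{\mathrm{Poisson}(\lambda)}$. Neither answer depends on the sample size, which may be arbitrarily large. We also find the typical number of stationary solutions below each objective level. In particular, a single ReLU neuron with a small fixed amount of label noise has exponentially many strict local minimizers at every large ratio of samples to dimension. The proof isolates the samples near the kinks of the model and builds an approximate bijection between the stationary solutions and the vertices of a random hypercube.
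\end{abstract}

\section{Introduction}

A nonconvex estimation problem is solved in practice by a local method, so the estimator that is actually used is one of the stationary solutions of the empirical risk. For models written as a difference of two pointwise maxima, Cui, Pang and Sen \cite{CPS} developed a majorization-minimization algorithm that computes a directional stationary (d-stationary) solution. In least-squares piecewise affine regression these solutions are the local minimizers, and they take finitely many objective values \cite{CP}. In the experiments of \cite{CPS} the computed values form a few groups, and more runs reach the lowest group as the sample grows. This raises the question of how many stationary values there are, and whether enough data leave only one near the truth.

For smooth losses, enough data do have this effect. Mei, Bai and Montanari \cite{MBM} showed that $N\ge Cd\log d$ samples put the empirical critical points in one-to-one correspondence with the nondegenerate population ones. When $N$ is proportional to $d$, the Kac--Rice formula gives the exponential growth rate of the \emph{expected} number of critical points, or bounds on it, together with conditions under which this rate vanishes \cite{MBB,AMS,MS}. The \emph{typical}, or quenched, number is harder to reach. It was obtained for pure spherical spin glasses, where it agrees with the mean at low energies \cite{Subag}. For empirical risks it has been predicted by the nonrigorous replica method \cite{MBB}.

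Less is known without differentiability. Qi, Cui, Liu and Pang \cite{QCLP} studied the consistency of a strengthened kind of d-stationary solution. Local algorithms reach a statistically small neighborhood of the truth in max-affine \cite{GPGR} and difference-max \cite{KL} regression. These results do not count the solutions in that neighborhood. In the other direction, a single neuron can have exponentially many local minimizers on specially constructed data \cite{AHW}, and Wang, D\'iaz and Jiang \cite{WDJ} recently showed that a benign population landscape need not pass to a nonsmooth empirical risk.

We find the typical count in the well-specified Gaussian model at low noise. For one ReLU neuron with unit slope and zero intercept, the number of local minimizers near the truth is
\[
2^{(1+o(1))\,\sigma d/\pi}
\qquad\text{as }\sigma\to0,\quad \sigma d\to\infty,\quad \sigma N/d\to\infty .
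\]
There is no upper restriction on $N$. The reason is a cancellation. One sample moves its own fitted score by about $\sigma d/N$, and about $N\cdot\sigma d/N$ samples lie that close to a kink. Some of these samples can hold themselves on either side of the kink. The difficulty is to prove that almost all combinations of their choices are realized, up to a small Hamming error, by exact local minimizers. Each barrier involves only one sample, so it is much lower than the error in a uniform approximation of the objective.

Three familiar ideas enter the proof. The equation for the score of one sample is a cavity equation, as in \cite{EK}. Our existence argument uses the observation, known from the comparison of Hartigan's and Lloyd's clustering methods \cite{TV}, that refitting after a reassignment gains a definite amount. The resulting picture resembles the two-level model of glasses \cite{AHV}.

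The paper has three main results, collected in Theorem~\ref{thm:main}: (a) the typical exponential number of d-stationary solutions below each objective level; (b) the limit law of the count when $\sigma d$ is bounded, which gives the threshold $\sigma\asymp1/d$ for uniqueness; and (c) a bound on the diameter of the set of these solutions. To our knowledge, (a) is the first rigorous evaluation of a positive quenched complexity function for a regression risk. The theorem requires small noise, and it needs more samples for several scores than for one; see assumption C3 below.

\section{A Unified Piecewise Affine Regression Model}

Fix $k\ge1$ and a continuous piecewise affine function $\psi:\R^k\to\R$ that is not affine. Write $\bar x=(1,x)$ for $x\in\R^d$. The parameter is a matrix $\theta\in\R^{(d+1)\times k}$. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Given samples $(x^s,y_s)$, define the scores, residuals and objective by
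\[
t_s(\theta)\triangleq\theta^T\bar x^s,\qquad
\rho_s(\theta)\triangleq\psi(t_s(\theta))-y_s,\qquad
S\triangleq\sum_{s=1}^Nf_s,\quad f_s\triangleq\tfrac12\rho_s^2 .
\]
We consider a sequence of triples $(d,N,\sigma)$ under the following assumptions.

\smallskip
\noindent\textbf{C1:} $y_s=\psi(t_s(\theta^*))+\sigma\varepsilon_s$, where all $x^s\sim\mathcal N(0,I_d)$ and $\varepsilon_s\sim\mathcal N(0,1)$ are independent.

\noindent\textbf{C2:} The true score $t^*=(\theta^*)^T\bar x$ has a fixed nondegenerate Gaussian density $p$, and $\E[(\nabla\psi(t^*)^T(Wt^*+b))^2]>0$ for each nonzero $(W,b)\in\R^{k\times k}\times\R^k$.

\noindent\textbf{C3:} $\displaystyle\delta\triangleq\sigma+\frac1d+\frac d{\sigma N}+\mathbf 1_{\{k\ge2\}}\frac{\sigma d^3}{N^2}\to0$.

\smallskip
The following models are covered.

$\bullet$ The difference-max model of \cite{CPS}, with $k_1+k_2\ge3$ pieces. Subtracting one piece from all of them leaves $k=k_1+k_2-1$ scores and
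\[
\psi(t)=\max(t_1,\dots,t_{k_1})-\max(0,t_{k_1+1},\dots,t_k).
\]
Here C2 holds whenever the $k$ true slope vectors are linearly independent. Indeed, suppose the expectation in C2 vanishes. The regions where the second maximum is zero force the first $k_1$ rows of $(W,b)$ to vanish, and the other regions then force the remaining rows to vanish.

$\bullet$ The ReLU neuron $\psi(t)=\max(t,0)$ and the amplitude model $\psi(t)=|t|$. Both have $k=1$.

\smallskip
After a rotation of $x$, only the first $k+1$ rows of $\theta^*$ are nonzero, and they are fixed. We call these coordinates \emph{leading}. Define
\[
G\triangleq\E[\nabla\psi(t^*)\nabla\psi(t^*)^T],\qquad
\langle u,Qu\rangle\triangleq\E[(\nabla\psi(t^*)^Tu^T\bar x)^2].
\]
The operator $Q$ is block diagonal. It acts on the leading rows of $u$ by a fixed positive definite operator and multiplies every other row by $G\succ0$. Hence $Q$ and $Q^{-1}$ are bounded uniformly in $d$.

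Let $\K\subset\R^k$ be a finite union of hyperplanes off which $\psi$ is locally affine. A \emph{face} is a relatively open cell, of any dimension, of this arrangement. At almost every $t\in\K$, let $n$ be a unit normal, let $\kappa n$ be the jump of $\nabla\psi$ in the direction $n$, and put $\chi\triangleq n^TG^{-1}n$. Set
\begin{equation}\label{eq:lambda}
\mathfrak m(dt)\triangleq\frac{|\kappa(t)|\,\chi(t)\,p(t)}{\sqrt{2\pi}}\,\mathcal H^{k-1}(dt),
\qquad \lambda\triangleq\sigma d\,\mathfrak m(\K),
\end{equation}
where $\mathcal H^{k-1}$ is surface measure on $\K$ (counting measure if $k=1$). Let $\mathsf T\sim\mathfrak m/\mathfrak m(\K)$, $\mathsf E\sim\mathrm{Exp}(1)$ and $\mathsf U\sim\mathrm{Unif}[0,1]$ be independent, and define
\begin{equation}\label{eq:Sigma}
\Delta\triangleq\kappa(\mathsf T)^2\chi(\mathsf T)\,\mathsf E\,\mathsf U,\qquad
\Sigma(\alpha)\triangleq\inf_{\mu\ge0}\big\{\mu\alpha+\E\log(1+e^{-\mu\Delta})\big\}.
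\end{equation}
The function $\Sigma$ is positive, concave and continuous on $(0,\infty)$. It equals $\log2$ exactly when $\alpha\ge\E\Delta/2$.

A point $\theta$ is \emph{d-stationary} if $S'(\theta;u)\ge0$ for all $u$. For our objective this is equivalent to local minimality \cite[Section~3]{CPS}. It implies $0\in\sum_s\partial f_s(\theta)$, where we write
\[
\partial f_s(\theta)\triangleq\{\rho_s(\theta)\,\bar x^sg^T: g\in\partial\psi(t_s(\theta))\}
\]
and $\partial\psi$ is the Clarke subdifferential. We count the d-stationary points in $\Theta\triangleq\{\theta:|\theta-\theta^*|<r\}$. The radius $r>0$ depends only on $(\psi,p)$ and is fixed in Lemma~\ref{lem:loc}.

\section{A Detour: Sub-Gaussian Rows and Slabs}

The letters $C,c$ denote positive constants that depend only on $(\psi,p)$ and may change from line to line. All statements are for sufficiently small $\delta$, and ``w.h.p.'' means with probability tending to one. The scales of the proof are
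\begin{gather*}
M\triangleq\log(1/\delta),\qquad \gamma\triangleq1/\log M,\qquad \Lambda\triangleq1+\sigma d,\qquad \nu\triangleq M\Lambda,\\
\beta\triangleq\sigma d/N,\qquad \omega\triangleq\sigma^2d/N,\qquad R\triangleq\sigma\sqrt{d\Lambda},\qquad \bar R\triangleq\sqrt M\,R .
\end{gather*}
Thus $\omega\Lambda=R^2/N$ and $\nu/d\le M\delta$. A factor $O(\delta^c)$ absorbs any power of $M$, and a negative power of $M$ dominates any power of $1/\gamma$.

A random vector $\xi\in\R^l$, not necessarily centered, is $K$-sub-Gaussian if $\E\exp((v^T\xi)^2/K^2)\le2$ for all unit vectors $v$. Let $X$ have $m$ independent rows distributed as $\xi$. We use two standard bounds \cite[Section~5.4]{Ver}. Each holds with probability at least $1-2e^{-z}$:
\begin{align}
\|X\|^2&\le C_K(m+l+z),\label{eq:F1}\\
\|X^TX/m-\E\xi\xi^T\|&\le C_K\sqrt{(l+z)/m}\qquad\text{if }l+z\le m.\label{eq:F2}
\end{align}

Let $\mathsf g$ be the standard Gaussian measure on $\R^d$, and let
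\[
T(\theta,\eta)\triangleq\{x:\dist(\theta^T\bar x,\K)\le\eta\}.
\]

\begin{lemma}\label{lem:slab}
For $|\theta-\theta^*|\le c$ and $0<\eta\le1$, we have $c\eta\le\mathsf g(T(\theta,\eta))\le C\eta$. Conditionally on any subset of $T(\theta,\eta)$ carrying at least half its measure, $\bar x$ is $C$-sub-Gaussian.
\end{lemma}

\begin{proof}
By C2, the set is a union of a fixed number of slabs $\{|v^Tx+b|\le\eta\}$ with $c\le|v|\le C$ and $|b|\le C$. Each has measure of order $\eta$. On each slab one coordinate of $x$ is bounded and the orthogonal coordinates are standard Gaussian. Further conditioning at most doubles the density.
\end{proof}

\section{Separating the Samples Near the Kinks}

The stationary points will turn out to be much closer to one another than to $\theta^*$. We need a center for them that does not depend on the values of the samples nearest to the kinks. We obtain it by revealing the data in layers, starting far from the kinks.

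\subsection{Construction of the center}

Fix a small constant $\eta_*\le1$ and a large constant $A$. Choose $J$ so that $2^J\nu/N\in(\eta_*/2,\eta_*]$, and for $0\le j\le J$ put
\[
\nu_j\triangleq2^{J-j}\nu,\qquad \eta_j\triangleq\nu_j/N,\qquad d_j\triangleq d+J-j,\qquad r_j\triangleq A\sigma\sqrt{d_j\nu_j}/N .
\]
Also put $\eta_{J+1}=\eta_J/2$. Since $J\le2\log_2(N/d)$, assumption C3 gives
\begin{equation}\label{eq:sums}
\sum_jd_j=O(\delta^c)N,\qquad \sum_jr_j=O(\delta^c)\sigma,\qquad
\sum_jd_jr_j\le\frac{CA\sigma d_0^{3/2}}{\sqrt N}=O(\delta^c)R .
\end{equation}

Start from $\theta_0=\theta^*$ and $\Omega_{-1}=\R^d$. For $j=0,\dots,J$, carry out two steps.

\smallskip
\noindent\textbf{Step 1.} Set $\Omega_j=\Omega_{j-1}\cap T(\theta_j,\eta_j)$ and reveal the samples in the layer $L_j=\{s:x^s\in\Omega_{j-1}\setminus\Omega_j\}$. For $s\in L_j$, let $q_s$ be the convex quadratic obtained from $f_s$ by replacing $\psi$ with its affine piece at $t_s(\theta_j)$.

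\noindent\textbf{Step 2.} If $\sum_{s\in L_0\cup\dots\cup L_j}q_s$ has a unique minimizer and it lies within $r_j$ of $\theta_j$, call it $\theta_{j+1}$. Otherwise set $\theta_{j+1}=\theta_j$.

\smallskip
The center is $\wh\theta\triangleq\theta_{J+1}$. The revealed samples are \emph{outer}, and those in $I\triangleq\{s:x^s\in\Omega_J\}$ are \emph{inner}. Let $\mathcal F_j$ be generated by the layers $L_0,\dots,L_j$ and their data. By induction, given $\mathcal F_j$, the $N_j$ unrevealed samples are independent and have the original law conditioned on $x\in\Omega_j$.

Step 2 ensures $|\theta_j-\theta_l|\le Cr_l$ for $l<j$. A point of $T(\theta_j,\eta_j)\setminus T(\theta_l,\eta_l)$ satisfies $|(\theta_j-\theta_l)^T\bar x|\ge\eta_l/2$. Lemma~\ref{lem:slab} and Markov's inequality therefore give, for every outcome and every $j\le J+1$,
\begin{equation}\label{eq:nest}
\frac{\mathsf g(T(\theta_j,\eta_j)\setminus\Omega_{j-1})}{\mathsf g(T(\theta_j,\eta_j))}
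\le C\sum_{l\le J}\frac{r_l^2}{\eta_l^2}\le\frac{CA^2\sigma^2d}{\nu}\le CA^2\sigma .
\end{equation}
Hence $\mathsf g(\Omega_j)\asymp\eta_j$. Moreover, given $\mathcal F_j$, both $\bar x^s$ and $\rho_s(\theta_{j+1})/\sigma$ are $C$-sub-Gaussian for unrevealed $s$. For small $\delta$ these constants do not depend on $A$.

Fix $C_0$ with $2N\mathsf g(\Omega_{j-1})\le C_0\nu_j$ for $0\le j\le J$, and put $h_j(m)\triangleq m\log(eC_0\nu_j/m)$, with $h_j(0)=0$. For $m\le C_0\nu_j$ we have
\begin{equation}\label{eq:h}
m\le h_j(m)\le C\nu_j^{1/4}m^{3/4},\qquad
\sum_{1\le m\le C_0\nu_j}e^{-h_j(m)}\le C/\nu_j .
\end{equation}
A set of at most $C_0\nu_j$ elements has at most $e^{h_j(m)}$ subsets of size $m$. Let $X_D$ denote the matrix with rows $\bar x^s$, $s\in D$.

\begin{lemma}\label{lem:center}
For suitable $\eta_*$ and $A$, the following hold w.h.p.

\noindent(a) $N_j=(1+o(1))N\mathsf g(\Omega_j)$ uniformly in $j$. In particular $|I|\asymp\nu$.

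\noindent(b) For $0\le j\le J$ and every $D\subseteq\{s:x^s\in\Omega_{j-1}\}$,
\[
\|X_D\|^2\le C\big(d_j+h_j(|D|)\big),\qquad \sum_{s\in D}\rho_s(\theta_j)^2\le C\sigma^2h_j(|D|).
\]
(c) The point $\wh\theta$ minimizes $\sum_{s\notin I}q_s$, and the Hessian $H$ of this sum satisfies $\|H/N-Q\|=O(\delta^c)$.
\end{lemma}

\begin{proof}
(a) Given $\mathcal F_{j-1}$, the count $N_j$ is binomial with parameters $N_{j-1}$ and $\mathsf g(\Omega_j)/\mathsf g(\Omega_{j-1})$. Thus $N_j/\mathsf g(\Omega_j)$ is a martingale starting at $N$, with variance at most $\sum_jCN/\eta_j\le CN^2/\nu$. Apply Doob's inequality.

(b) Condition on $\mathcal F_{j-1}$, on the event $N_{j-1}\le C_0\nu_j$. Apply \eqref{eq:F1} to $X_D$ with $z=d_j+2h_j(|D|)$, and to the residuals with $z=2h_j(|D|)$. By \eqref{eq:h}, the total failure probability is at most $\sum_jC/\nu_j\le C/\nu$.

(c) By \eqref{eq:F2}, the Hessian contributed by $L_0$ is $N(Q+O(\sqrt{\eta_*})+o(1))$. It is at least $cN$ times the identity when $\eta_*$ is small. Suppose that all earlier executions of Step 2 accepted the minimizer. Then the next minimizer is within $(C/N)|\sum_{s\in L_j}\nabla f_s(\theta_j)|$ of $\theta_j$.

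If $\nu_j\le d_j$, part (b) bounds this sum by $C\sigma\sqrt{d_j\nu_j}$. If $\nu_j>d_j$, then $\|X_{L_j}\|^2\le C\nu_j$, and we split each residual into $-\sigma\varepsilon_s$ and a remainder. Given the past and the inputs, the noise part of the sum is Gaussian, with covariance of norm at most $C\sigma^2\nu_j$. Its length is at most $C\sigma\sqrt{d_j\nu_j}$ except with probability $2e^{-d_j}$. The remainder is at most $C\nu_j|\theta_j-\theta^*|$. In both cases the step has length at most
\[
C\sigma\sqrt{d_j\nu_j}/N+C\eta_j|\theta_j-\theta^*| .
\]
Since $\prod_j(1+C\eta_j)\le C$, induction gives $|\theta_j-\theta^*|\le C\sigma\sqrt{d_0/N}$. Since $\eta_jd_0\le d_j$, the step is at most $C\sigma\sqrt{d_j\nu_j}/N$, with $C$ independent of $A$. For large $A$, Step 2 therefore accepts every minimizer.

Finally, compare $H$ with the Hessian formed from the pieces at $t_s(\theta^*)$ for all $N$ samples. The latter is $N(Q+O(\sqrt{d/N}))$ by \eqref{eq:F2}. An outer sample uses the same piece in both unless
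\[
\dist(t_s(\theta^*),\K)\le\sqrt\delta\quad\text{or}\quad\sum_j|t_s(\theta_{j+1})-t_s(\theta_j)|\ge\sqrt\delta .
\]
W.h.p.\ the first condition holds for at most $CN\sqrt\delta$ samples. The sums in the second form a vector of norm at most $C\sqrt N\sum_jr_j\le C\sqrt N\delta$, so the second holds for at most $CN\delta$ samples. By (b) with $j=0$, these samples and the inner ones change the Hessian by $O(\delta^c)N$.
\end{proof}

From now on we work on the intersection of the high-probability events established so far.

\subsection{The outer samples}

Define $D_j(\theta)\triangleq\{s\in L_j:|t_s(\theta)-t_s(\theta_j)|\ge\eta_j/2\}$. If $s\in L_j\setminus D_j(\theta)$, then $f_s=q_s$ at $\theta$, and this persists as long as the score of $s$ moves by less than $\eta_j/2$. For a constant $C_1$ to be fixed in Lemma~\ref{lem:loc}, let
\[
\mathbb B\triangleq\{\theta:N|\theta-\wh\theta|\le C_1\bar R\}.
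\]

\begin{lemma}\label{lem:outer}
Let $U=N|\theta-\wh\theta|$. Every $v\in\sum_{s\notin I}(\partial f_s(\theta)-\nabla q_s(\theta))$ satisfies
\begin{equation}\label{eq:outer}
|v|\le C\,(M^{-3/4}+U/N)(U+\bar R),
\end{equation}
with $C$ independent of $C_1$. For $\theta,\theta'\in\mathbb B$,
\begin{gather}
|v|\le CM^{-1/4}R,\qquad \sum_jh_j(|D_j(\theta)|)\le CM^{-1/2}\Lambda,\label{eq:few}\\
\sum_s(\rho_s(\theta)-\rho_s(\theta'))^2\ge cN|\theta-\theta'|^2.\label{eq:inj}
\end{gather}
\end{lemma}

\begin{proof}
Write $i=J-j$, $D_j=D_j(\theta)$, $h_j=h_j(|D_j|)$ and $u_j=|\theta-\theta_j|$. Then
\[
Nu_j\le U+CNr_j\le C(U+\bar R)\sqrt{(1+i)2^i}.
\]
Only $D_j$ contributes to the part $v_j$ of $v$ that comes from $L_j$. Its terms have the form $\bar x^sb^T$ with $|b|\le C(|\rho_s(\theta_j)|+|t_s(\theta)-t_s(\theta_j)|)$. Lemma~\ref{lem:center}(b) and the definition of $D_j$ give
\begin{equation}\label{eq:vj}
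|v_j|\le C\sigma\sqrt{h_j(d_j+h_j)}+C(d_j+h_j)u_j,\qquad
|D_j|\le C(d_j+h_j)(Nu_j/\nu_j)^2 .
\end{equation}

Suppose first that $h_j\le d_j$. By \eqref{eq:h} and \eqref{eq:vj},
\begin{equation}\label{eq:case1}
h_j\le C\nu_j^{-5/4}d_j^{3/4}(Nu_j)^{3/2}.
\end{equation}
Since $\sigma d^{7/8}\nu^{-5/8}=(\sigma d/\nu)^{3/4}\bar R^{1/4}\le M^{-3/4}\bar R^{1/4}$, it follows that
\[
\sigma\sqrt{d_jh_j}\le CM^{-3/4}(U+\bar R)(1+i)^{5/4}2^{-i/4}.
\]
This is summable in $i$. Also $\sum_jd_ju_j=O(\delta^c)(U+R)$ by \eqref{eq:sums}.

Suppose next that $h_j>d_j$. The same two bounds give $h_j\le C\nu_j(Nu_j/\nu_j)^6$. As $h_j\le C\nu_j$ always holds,
\[
h_j\le C\nu_j\min\{1,(Nu_j/\nu_j)^2\}.
\]
If $U$ were at most a constant times $Nr_j$, this would imply $h_j\le C\sigma^2d_j<d_j$. Thus this case does not occur on $\mathbb B$, and whenever it occurs $Nu_j\le CU$. Summing over the dyadic values $\nu_j$ bounds the total of these $h_j$ by $CU$. The corresponding layers contribute at most $C(\sigma+U/N)U$ to $|v|$. This proves \eqref{eq:outer} and the first part of \eqref{eq:few}.

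On $\mathbb B$ we have $u_j\le Cr_j$, so \eqref{eq:case1} gives $h_j\le C(\sigma d_j)^{3/2}\nu_j^{-1/2}$. Summing proves the second part of \eqref{eq:few}. For \eqref{eq:inj}, keep only the outer samples outside all the sets $D_j(\theta)$ and $D_j(\theta')$. The omitted samples remove at most $C\sum_jd_j=o(N)$ from $H$ in operator norm.
\end{proof}

Let $\mathcal D(z)$ be the collection of families $(D_j)$ with $D_j\subseteq L_j$ and $\sum_jh_j(|D_j|)\le z$. By \eqref{eq:h} it has at most $e^{2z}\prod_j(1+C/\nu_j)\le2e^{2z}$ members, and it has only one if $z<1$. Hence
\begin{equation}\label{eq:families}
|\mathcal D(z)|\le e^{3z}\qquad(z\ge0).
\end{equation}

\subsection{The inner samples}

For $s\in I$ put $\wh t_s\triangleq t_s(\wh\theta)$ and $\zeta_s\triangleq-\rho_s(\wh\theta)/\sigma$.

\begin{lemma}\label{lem:inner}
The following hold w.h.p.

\noindent(a) $\|X_IX_I^T/d-\mathrm{Id}\|=O(\delta^c)$, the leading columns of $X_I$ have norm at most $C\sqrt\nu$, and $\sum_{s\in I}\zeta_s^2\le C\nu$.

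\noindent(b) For all $s\in I$ and $(D_j)\in\mathcal D(\Lambda)$, the projection of $\bar x^s$ on the span of the inputs $\bar x^{s'}$, $s'\in(I\setminus\{s\})\cup\bigcup_jD_j$, has norm at most $C\sqrt\nu$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_J$. The last two claims of (a) follow from \eqref{eq:F1}. By \eqref{eq:nest} and rejection sampling, the inner inputs may w.h.p.\ be taken as a subset of $2|I|$ independent inputs conditioned on $T(\theta_J,\eta_J)$. The components of these orthogonal to the $k$ slopes of $\theta_J$ are standard Gaussian. Apply \eqref{eq:F2} to the transpose of their matrix. The remaining components add $O(\nu)$ to the Gram matrix. This proves (a).

In (b) the span has dimension at most $C\nu$ and is conditionally independent of $\bar x^s$. Apply \eqref{eq:F1} to the projection, with $m=1$ and $z=\nu$. By \eqref{eq:families}, the total failure probability is at most $C\nu e^{3\Lambda-\nu}\to0$.
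\end{proof}

\section{The Hypercube of Stationary Solutions}

\subsection{One-sample programs}

Measure the inner scores in units of $\beta$ by setting $w_s(\theta)\triangleq(t_s(\theta)-\wh t_s)/\beta$. To each $s\in I$ we attach the function
\[
V_s(w)\triangleq\tfrac12w^TGw-\zeta_s\,\frac{\psi(\wh t_s+\beta w)-\psi(\wh t_s)}\beta,\qquad w\in\R^k .
\]
Choose a global minimizer $w_s^\circ$ of $V_s$. It satisfies $w_s^\circ=\zeta_sG^{-1}g$ for some $g\in\partial\psi(\wh t_s+\beta w_s^\circ)$.

Let $C_2=1+\|G^{-1}\|\operatorname{Lip}\psi$. Call $s\in I$ \emph{remote} if $\dist(\wh t_s,\K)>C_2\beta(1+|\zeta_s|)$, and \emph{near} otherwise. Suppose $s$ is near, $|\zeta_s|\le1/\gamma$, and exactly one hyperplane of $\K$ lies within $\gamma$ of $\wh t_s$. Let $\ell_s$ be the signed distance to that hyperplane and $n_s=\nabla\ell_s$. Let $g_s^\pm$ be the gradients of $\psi$ on its two sides near $\wh t_s$, so that $g_s^+-g_s^-=\kappa_sn_s$. Put
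\[
\chi_s=n_s^TG^{-1}n_s,\qquad w_s^\pm=\zeta_sG^{-1}g_s^\pm,\qquad a_s^\pm=\ell_s(\wh t_s+\beta w_s^\pm)/\beta .
\]
Then $a_s^+-a_s^-=\zeta_s\kappa_s\chi_s$. Such a sample is \emph{clean} if in addition $|a_s^+|,|a_s^-|>\gamma$. All other near samples are \emph{unclean}. The set of \emph{bistable} samples is
\[
B\triangleq\{s\text{ clean}:a_s^-<0<a_s^+\}.
\]
For $s\in B$, both $w_s^+$ and $w_s^-$ are local minimizers of $V_s$, and $\zeta_s\kappa_s\ge c\gamma$. Direct substitution gives
\begin{equation}\label{eq:Delta}
\Delta_s\triangleq|V_s(w_s^+)-V_s(w_s^-)|=\tfrac12\zeta_s\kappa_s|a_s^++a_s^-| .
\end{equation}
We compare this with $b_s\triangleq\frac12(\zeta_s\kappa_s)^2\chi_s$:
\begin{equation}\label{eq:gap}
b_s-\Delta_s=\zeta_s\kappa_s\min(a_s^+,-a_s^-)\ge c\gamma^2 .
\end{equation}

\begin{lemma}\label{lem:one}
Let $s$ be remote or clean. Suppose $w=\zeta_sG^{-1}g+e$, where $g\in\partial\psi(t)$, $t=\wh t_s+\beta w$ and $|e|\le\gamma^2$. If $s\notin B$, then the face containing $t$ is determined by $s$, and $|w-w_s^\circ|\le C|e|$. If $s\in B$ and $\pm\ell_s(t)>0$, then that face is determined by $s$ and the sign, and $w=w_s^\pm+e$.
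\end{lemma}

\begin{proof}
We have $|t-\wh t_s|\le C_2\beta(1+|\zeta_s|)$. For remote $s$, the point $t$ therefore lies in the face of $\wh t_s$, and so does $\wh t_s+\beta w_s^\circ$.

For clean $s$, only the two pieces $g_s^\pm$ occur. Thus $g=g_s^-+\mu\kappa_sn_s$ with $\mu\in[0,1]$, and
\[
\ell_s(t)/\beta=(1-\mu)a_s^-+\mu a_s^++n_s^Te .
\]
Here $\mu=1$ if $\ell_s(t)>0$ and $\mu=0$ if $\ell_s(t)<0$. This proves the claim for $s\in B$. If $a_s^+$ and $a_s^-$ have the same sign, then $\ell_s(t)$ has that sign and $\mu$ is determined. If $a_s^+<0<a_s^-$, then $\ell_s(t)=0$. The point $w_s^\circ$ satisfies the same relations with $e=0$. Subtraction gives $w-w_s^\circ=e$ in the first case and $w-w_s^\circ=e-(n_s^Te/\chi_s)G^{-1}n_s$ in the second.
\end{proof}

\begin{lemma}\label{lem:marks}
(a) W.h.p.,
\[
\sum_{\rm near}(1+\zeta_s^2)\le\gamma^{-1/4}\Lambda,\qquad
\sum_{\rm unclean}(1+\zeta_s^2)\le\gamma^{3/4}\Lambda,\qquad
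\sum_{s\in I,\ |\zeta_s|>1/\gamma}\zeta_s^2\le\gamma\Lambda .
\]
The first sum is also $O_P(\Lambda)$.

\noindent(b) Let $F$ be continuous with at most linear growth. Given $\mathcal F_J$, the sum $\sum_{s\in B}F(\Delta_s)$ has mean $\lambda\E F(\Delta)+o_P(\Lambda)$ and variance $O_P(\Lambda)$. Moreover, the number of $s\in B$ with $b_s-\Delta_s\le\gamma^{1/8}$ is $o_P(\Lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:center}(a), the conditional mean of a sum over $I$ is $(1+o(1))N$ times the integral of the summand over $\{x\in\Omega_J\}$, taken under the law of a fresh sample.

For a fresh sample, $\wh t$ has a Gaussian density converging to $p$. Also $\zeta=\varepsilon+b$, where $b$ is independent of $\varepsilon$ and $|b|\le C|(\wh\theta-\theta^*)^T\bar x|/\sigma$. By \eqref{eq:sums}, given $\wh t$, the vector $(\wh\theta-\theta^*)^T\bar x/\sigma$ is Gaussian with mean $o(1)(1+|\wh t|)$ and covariance $o(1)$. Hence the joint density of $(\wh t,\zeta)$ converges locally uniformly to $p(t)e^{-\zeta^2/2}/\sqrt{2\pi}$. The inequality $(\zeta-b)^2\ge\zeta^2/2-b^2$ bounds it by $Ce^{-c(|t|^2+\zeta^2)}$.

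The first sum in (a) therefore has conditional mean at most $CN\beta=C\sigma d$. An unclean sample has $|\zeta|>1/\gamma$, or is within $\gamma$ of a second hyperplane, or lies in one of finitely many slabs of width $2\beta\gamma$ determined by $\zeta$. So the second sum has conditional mean at most $C\gamma\sigma d$. By sub-Gaussianity, the third has conditional mean at most $C\nu e^{-c/\gamma^2}=o(\gamma\Lambda)$. Markov's inequality proves (a).

For (b), a clean sample lies in $T(\wh\theta,\eta_{J+1})$, and $|F(\Delta_s)|\le C\gamma^{-2}$ on $B$. By \eqref{eq:nest}, dropping the restriction $x\in\Omega_J$ changes the mean by at most $C\sigma\nu\gamma^{-2}=o(\Lambda)$. Now write $\wh t=t+\beta an$ with $t\in\K$, so that $d\wh t=\beta\,da\,\mathcal H^{k-1}(dt)$. The condition $a^-<0<a^+$ restricts $a$ to an interval of length $(\zeta\kappa)_+\chi$. By \eqref{eq:Delta}, the ratio $\Delta_s/b_s$ is uniform on $[0,1]$ when $a$ is uniform on this interval. Under the weight $(\zeta\kappa)_+e^{-\zeta^2/2}$, the variable $\zeta^2/2$ is exponential. Dominated convergence now gives \eqref{eq:lambda} and the law of $\Delta$ in \eqref{eq:Sigma}. It also gives the last claim, because $b_s>\Delta_s$ in the interior of the interval. The variance bound follows from conditional independence and the same density bound.
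\end{proof}

For a sign vector $\tau\in\{+,-\}^B$, let $w^\tau\in\R^{I\times k}$ have rows $w_s^{\tau_s}$ for $s\in B$ and $w_s^\circ$ for $s\notin B$. Define the reference point
\[
\theta^\tau\triangleq\wh\theta+\beta X_I^T(X_IX_I^T)^{-1}w^\tau ,
\]
whose rescaled inner scores are the rows of $w^\tau$. Let $\tau^0$ select a smaller value of $V_s$ in each coordinate, and put
\[
\mathcal E(\tau)\triangleq\sum_{s\in B:\ \tau_s\ne\tau_s^0}\Delta_s .
\]

\begin{lemma}\label{lem:loc}
The constants $r$ and $C_1$ can be chosen so that $N|\theta-\wh\theta|\le C_1\bar R/2$ holds for every reference point, every d-stationary point in $\Theta$, and every $\theta\in\overline\Theta$ with $S(\theta)\le S(\wh\theta)+\omega\sum_{s\in B}b_s$.
\end{lemma}

\begin{proof}
For the reference points, use $|w^\tau|\le C\sqrt\nu$ and Lemma~\ref{lem:inner}(a). Let $\theta\in\overline\Theta$ and $U=N|\theta-\wh\theta|\le2rN$. The inner samples contribute at most $C\bar R+C(d/N)U$ to any $v\in\sum_s\partial f_s(\theta)$. The outer quadratics contribute $H(\theta-\wh\theta)$. For small $r$, estimate \eqref{eq:outer} therefore gives
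\[
\langle v,\theta-\wh\theta\rangle\ge(cU-C\bar R)\,|\theta-\wh\theta| .
\]
This settles the d-stationary points. Integration along a segment gives $S(\theta)-S(\wh\theta)\ge(cU^2/2-C\bar RU)/N$. Since $\omega\sum_Bb_s\le C\bar R^2/N$, the last case follows.
\end{proof}

The next lemma moves one bistable sample without letting any other sample cross a kink. Its error is small compared with the barrier of that single sample.

\begin{lemma}\label{lem:move}
Let $\theta\in\mathbb B$ and $s\in B$ satisfy $\ell_s(t_s(\theta))=0$ and $|t_s(\theta)-\wh t_s|=O(\delta^c)\sigma$. There is a direction $\Xi$, with $N|\Xi|\le C\sigma\sqrt d$, that increases $\ell_s(t_s)$, leaves all other inner scores unchanged, and has the following property. For $|a|\le\zeta_s\kappa_s$, the function $a\mapsto S(\theta+a\Xi)/\omega$ is quadratic on each side of zero, with second derivative at most $\chi_s+O(\delta^c)$. At zero its derivative jumps by $-\zeta_s\kappa_s\chi_s+O(\delta^c)<0$.
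\end{lemma}

\begin{proof}
By \eqref{eq:few}, $(D_j(\theta))\in\mathcal D(\Lambda)$. Subtract from $\bar x^s$ the projection in Lemma~\ref{lem:inner}(b), and rescale the result to a vector $z$ with $z^T\bar x^s=1$. Then $|z|^2=(1+O(\delta^c))/d$, and the leading part of $z$ has norm $O(\delta^c)|z|$. Set $\Xi=\beta z(G^{-1}n_s)^T$.

The other inner scores and the scores in the sets $D_j(\theta)$ do not move. Any other sample of $L_j$ has input norm at most $C\sqrt{d_j}$, by Lemma~\ref{lem:center}(b). Its score moves by at most $C\beta\gamma^{-1}\sqrt{d_j/d}<\eta_j/2$. Hence $S-f_s$ is one quadratic along the whole segment, with second derivative at most
\[
\langle\Xi,H\Xi\rangle=N\beta^2|z|^2(\chi_s+O(\delta^c))=\omega(\chi_s+O(\delta^c)).
\]
The score of $s$ stays within $\gamma$ of $\wh t_s$. So $f_s$ is quadratic on each side of zero, with second derivative $O(\beta^2)=O(\delta^c)\omega$. Its derivative jumps by $\rho_s(\theta)\kappa_s\beta\chi_s$, and $\rho_s(\theta)=-\sigma(\zeta_s+O(\delta^c))$.
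\end{proof}

\subsection{From stationary points to sign vectors}

Let $\mathcal Z$ be the set of d-stationary points in $\Theta$. For $\theta\in\mathcal Z$, let $\tau(\theta)$ record the signs of $\ell_s(t_s(\theta))$, $s\in B$, with zero counted as positive.

\begin{proposition}\label{prop:forward}
(a) Every fiber of the map $\tau:\mathcal Z\to\{+,-\}^B$ has at most $e^{o(\Lambda)}$ elements.

\noindent(b) Let $S_0=S(\theta^{\tau^0})$. Uniformly over $\theta\in\mathcal Z$ and over sign vectors $\tau$,
\[
\frac{S(\theta)-S_0}\omega=\mathcal E(\tau(\theta))+O(\gamma^{1/4}\Lambda),\qquad
\frac{S(\theta^\tau)-S_0}\omega=\mathcal E(\tau)+O(\gamma^{1/4}\Lambda).
\]
(c) The diameter of $\mathcal Z$ is $O_P(R/N)$.
\end{proposition}

\begin{proof}
Let $\theta\in\mathcal Z$ and $u=\theta-\wh\theta$. By Lemma~\ref{lem:loc}, $\theta\in\mathbb B$. Stationarity and \eqref{eq:few} give $g_s\in\partial\psi(t_s(\theta))$ such that
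\[
Hu=\sigma X_I^TY+O(M^{-1/4}R),
\]
where $Y$ has rows $\zeta_sg_s^T$. Here we replaced $\rho_s(\theta)$ by $-\sigma\zeta_s$, at a cost of $C\|X_I\|^2|u|=O(\delta^c)R$. The leading rows of $\sigma X_I^TY$ have norm at most $C\sigma\nu=O(\delta^c)R$. Lemma~\ref{lem:center}(c) and the block form of $Q$ therefore give
\[
Nu=\sigma X_I^TYG^{-1}+O(M^{-1/4}R).
\]
Let $u^\perp$ be the columnwise projection of $u$ on $\ker X_I$. Projecting this equation, and separately multiplying it by $X_I/(\sigma d)$, we obtain
\begin{equation}\label{eq:cavity}
N|u^\perp|\le CM^{-1/4}R,\qquad w_s(\theta)=\zeta_sG^{-1}g_s+e_s,\qquad\sum_{s\in I}|e_s|^2\le CM^{-1/2}\Lambda .
\end{equation}

Call $s$ \emph{exceptional} for $\theta$ if $|e_s|>\gamma^2$. There are at most $M^{-1/3}\Lambda$ exceptional samples. By Lemma~\ref{lem:marks}(a), the sum of $\zeta_s^2$ over them is at most $2\gamma\Lambda$. A nonexceptional $s\in B$ has $|t_s(\theta)-\wh t_s|\le C\beta/\gamma=O(\delta^c)\sigma$. It cannot lie on its hyperplane, because the negative jump in Lemma~\ref{lem:move} would give a descent direction. Thus Lemma~\ref{lem:one} applies to every inner sample that is neither exceptional nor unclean.

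(a) A point of $\mathcal Z$ is determined by the faces containing its $N$ scores. Indeed, if two points share these faces, then all residuals are affine on an open segment containing both. By \eqref{eq:inj}, $S$ is strictly convex on that segment, so at most one of the points is stationary.

Given $\tau(\theta)$, all the faces are determined once we specify the family $(D_j(\theta))$, the exceptional set, and the faces of the samples that lie in these sets or are unclean. By \eqref{eq:few}, \eqref{eq:families} and $|I|\le CM\Lambda$, the logarithm of the number of choices is at most
\[
C\big(M^{-1/2}+M^{-1/3}\log M+\gamma^{3/4}\big)\Lambda=o(\Lambda).
\]

(c) Put $\tau=\tau(\theta)$. For exceptional or unclean samples, use $|w_s(\theta)-w_s^\tau|\le C|\zeta_s|+|e_s|$. For the others, use Lemma~\ref{lem:one}. This gives
\begin{equation}\label{eq:close}
\sum_{s\in I}|w_s(\theta)-w_s^\tau|^2\le C\gamma^{3/4}\Lambda .
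\end{equation}
Also $|w^\tau-w^{\tau^0}|^2\le C\sum_B\zeta_s^2$ for every $\tau$. By \eqref{eq:cavity} and Lemma~\ref{lem:inner}(a), every point $\theta$ that is d-stationary in $\Theta$ or is a reference point therefore satisfies
\begin{equation}\label{eq:diam}
N^2|\theta-\theta^{\tau^0}|^2\le C\sigma^2d\Big(\Lambda+\sum_{s\in B}\zeta_s^2\Big).
\end{equation}
By Lemma~\ref{lem:marks}(a), the right side is $O_P(R^2)$, and it is at most $C\gamma^{-1/4}R^2$.

(b) Let $\Gamma=\sum_{s\notin I}(f_s-q_s)$. By \eqref{eq:few}, $\Gamma$ is $CM^{-1/4}R$-Lipschitz on $\mathbb B$. For any $\theta\in\mathbb B$, split $u=\theta-\wh\theta$ into $u^\perp$ and $u^\parallel=\beta X_I^T(X_IX_I^T)^{-1}w(\theta)$. Lemma~\ref{lem:inner}(a) gives $Qu^\parallel=u^\parallel G+O(\delta^c)|u|$, and $u^\parallel G$ is orthogonal to $u^\perp$. Expanding the outer quadratic and the inner squares yields
\[
S(\theta)=\text{const}+\omega\sum_{s\in I}V_s(w_s(\theta))+\Gamma(\theta)+O\big(N|u^\perp|^2+\delta^c\omega\Lambda\big).
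\]
At the points considered in \eqref{eq:diam}, it follows that
\[
\frac{S(\theta)-S_0}\omega=\sum_{s\in I}\big[V_s(w_s(\theta))-V_s(w_s^{\tau^0})\big]+O(M^{-1/5}\Lambda).
\]
This proves the claim for reference points.

For $\theta\in\mathcal Z$, it remains to replace $w(\theta)$ by $w^{\tau(\theta)}$. A remote nonexceptional sample changes the sum by $\frac12e_s^TGe_s$. For the other samples use
\[
|V_s(w)-V_s(w')|\le C(|\zeta_s|+|w|+|w'|)\,|w-w'| .
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:marks}(a) and \eqref{eq:close}, their total change is at most $C(\gamma^{-1/4}\Lambda)^{1/2}(\gamma^{3/4}\Lambda)^{1/2}=C\gamma^{1/4}\Lambda$.
\end{proof}

\subsection{From sign vectors to stationary points}

The error in Proposition~\ref{prop:forward}(b) can exceed the barrier of any one sample, so it does not imply that $S$ has a local minimizer near $\theta^\tau$. We add a step penalty at each bistable kink. Its height lies strictly between $\omega\Delta_s$ and $\omega b_s$. The lower bound makes the prescribed side preferable. The upper bound prevents a global minimizer from resting against the step.

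\begin{proposition}\label{prop:backward}
For every $\tau\in\{+,-\}^B$ there is $\theta\in\mathcal Z$ such that $S(\theta)\le S(\theta^\tau)$ and the Hamming distance from $\tau(\theta)$ to $\tau$ is $o_P(\Lambda)$, uniformly in $\tau$.
\end{proposition}

\begin{proof}
The function
\[
S^\tau(\theta)\triangleq S(\theta)+\omega\sum_{s\in B}\frac{b_s+\Delta_s}2\,\mathbf 1\{\tau_s\ell_s(t_s(\theta))<0\}
\]
is lower semicontinuous. Let $\theta$ minimize it over $\overline\Theta$. Comparison with $\wh\theta$ and Lemma~\ref{lem:loc} give $N|\theta-\wh\theta|\le C_1\bar R/2$.

We claim that $\ell_s(t_s(\theta))\ne0$ for all $s\in B$. Suppose that it vanishes for some $s$. If $k=1$, then $t_s(\theta)$ is the kink itself, so $|t_s(\theta)-\wh t_s|\le C\beta/\gamma=O(\delta^c)\sigma$. If $k\ge2$, the last term in C3 gives
\[
|t_s(\theta)-\wh t_s|\le\frac{C\sqrt d\,\bar R}N=C\sigma\Big(\frac{M(d^2+\sigma d^3)}{N^2}\Big)^{1/2}=O(\delta^c)\sigma .
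\]
In both cases Lemma~\ref{lem:move} applies. Its segment stays in $\mathbb B\subset\Theta$, because $\sigma\sqrt d/\gamma=o(\bar R)$.

Moving in the direction $\tau_s\Xi$ changes no penalty, so the derivative of $S$ in that direction is nonnegative. By the size of the jump, the derivative of $S/\omega$ in the opposite direction is at most $-\zeta_s\kappa_s\chi_s+O(\delta^c)$. Consequently
\[
\frac{S(\theta-\tau_s\zeta_s\kappa_s\Xi)-S(\theta)}\omega
\le-(\zeta_s\kappa_s)^2\chi_s+\tfrac12(\zeta_s\kappa_s)^2\chi_s+O(\delta^c)=-b_s+O(\delta^c).
\]
This move adds the penalty of $s$ and changes no other penalty. By \eqref{eq:gap}, it lowers $S^\tau/\omega$ by at least $(b_s-\Delta_s)/2-O(\delta^c)>0$. This contradiction proves the claim.

The penalty is thus constant near $\theta$. Hence $\theta$ is an exact local minimizer of $S$, and $\theta\in\mathcal Z$. The reference point $\theta^\tau$ carries no penalty, so $S(\theta)\le S^\tau(\theta)\le S(\theta^\tau)$. Changing the sign of $s$ lowers $\mathcal E$ by at most $\Delta_s$. Proposition~\ref{prop:forward}(b) therefore gives
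\[
\sum_{s:\ \tau_s(\theta)\ne\tau_s}\frac{b_s-\Delta_s}2\le C\gamma^{1/4}\Lambda .
\]
At most $C\gamma^{1/8}\Lambda$ of these samples have $b_s-\Delta_s>\gamma^{1/8}$. The rest belong to a set that does not depend on $\tau$ and has size $o_P(\Lambda)$, by Lemma~\ref{lem:marks}(b).
\end{proof}

\subsection{The count}

We can now state the main result. Let $Z=|\mathcal Z|$, and for $\alpha>0$ let
\[
Z(\alpha)\triangleq\#\Big\{\theta\in\mathcal Z:\ S(\theta)\le\min_{\mathcal Z}S+\alpha\lambda\,\frac{\sigma^2d}N\Big\}.
\]

\begin{theorem}\label{thm:main}
Assume C1--C3, and let $\lambda$ and $\Sigma$ be given by \eqref{eq:lambda} and \eqref{eq:Sigma}.

\noindent(a) If $\sigma d\to\infty$, then for every $\alpha>0$, in probability,
\[
\frac{\log Z}\lambda\to\log2\qquad\text{and}\qquad\frac{\log Z(\alpha)}\lambda\to\Sigma(\alpha).
\]
(b) If $\lambda\to\lambda_\infty\in[0,\infty)$, then $Z$ converges in distribution to $2^{\Pi}$, where $\Pi$ is Poisson with mean $\lambda_\infty$. Consequently, $Z=1$ w.h.p.\ if and only if $\sigma d\to0$.

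\noindent(c) W.h.p.\ the points of $\mathcal Z$ are strict local minimizers with pairwise distinct objective values. The diameter of $\mathcal Z$ is $O_P\big(\sigma\sqrt{d(1+\sigma d)}/N\big)$.
\end{theorem}

\begin{proof}
(a) Here $\Lambda\asymp\lambda$, and Lemma~\ref{lem:marks}(b) gives $|B|=\lambda+o_P(\lambda)$. A Hamming ball of radius $o_P(\lambda)$ in $\{+,-\}^B$ has $e^{o_P(\lambda)}$ elements. Propositions~\ref{prop:forward}(a) and~\ref{prop:backward} then give $Z=2^{|B|}e^{o_P(\lambda)}$.

The two propositions also give $\min_{\mathcal Z}S=S_0+o(\omega\lambda)$. With $K(\alpha)=\#\{\tau:\mathcal E(\tau)\le\alpha\lambda\}$, they yield
\[
K(\alpha-o(1))\,e^{-o_P(\lambda)}\le Z(\alpha)\le K(\alpha+o(1))\,e^{o_P(\lambda)} .
\]
By Lemma~\ref{lem:marks}(b), for each real $\mu$,
\[
\frac1\lambda\log\sum_\tau e^{-\mu\mathcal E(\tau)}=\frac1\lambda\sum_{s\in B}\log(1+e^{-\mu\Delta_s})\to\E\log(1+e^{-\mu\Delta})
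\]
in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $\mu$, and then for all $\mu$ by convexity. The limit is finite and differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} thus gives a large deviation principle with speed $\lambda$ for $\mathcal E(\tau)/\lambda$ under a uniformly chosen $\tau$. Its lower tail reads $\lambda^{-1}\log K(\alpha)\to\Sigma(\alpha)$. Continuity of $\Sigma$ completes the proof of (a).

(b) Now $\Lambda$ is bounded. The fiber bound in Proposition~\ref{prop:forward}(a) is eventually below two. The Hamming bound in Proposition~\ref{prop:backward} is w.h.p.\ below one. So $\tau(\cdot)$ is a bijection and $Z=2^{|B|}$ w.h.p. Given $\mathcal F_J$, the variable $|B|$ is binomial, with $|I|\to\infty$ trials and mean $\lambda_\infty+o_P(1)$. It therefore converges to $\Pi$. The last assertion follows from this and (a) by passing to subsequences.

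(c) The set $\mathcal Z$ is finite, so its points are isolated, hence strict, local minimizers. Fix the inputs. Each assignment of faces to the scores defines a relatively open polyhedron of parameters on which the vector of fitted values is affine. At a local minimizer, this vector is the orthogonal projection of $y$ on the affine hull of the image of its polyhedron. There are finitely many such affine subspaces. The squared distances to two distinct ones are distinct polynomials in $y$, so they differ almost surely. Two points of $\mathcal Z$ with equal objective values thus have equal fitted vectors, and they coincide by \eqref{eq:inj}. The diameter bound is Proposition~\ref{prop:forward}(c).
\end{proof}

\section{Consequences for Two Regression Models}

Assumption C3 places no condition on how slowly $\sigma$ tends to zero. Arguing by contradiction along a sequence, we obtain a statement for fixed noise.

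\begin{corollary}\label{cor:fixed}
Assume C1 and C2. For every $\epsilon>0$ there is $c_\epsilon>0$ such that
\[
\mathbb P\big(2^{(1-\epsilon)\lambda}\le Z\le2^{(1+\epsilon)\lambda}\big)\ge1-\epsilon
\]
whenever $\sigma\le c_\epsilon$, $\sigma d\ge1/c_\epsilon$, $N\ge d/(c_\epsilon\sigma)$ and, if $k\ge2$, $N^2\ge\sigma d^3/c_\epsilon$.
\end{corollary}

\noindent\textbf{Example 1.} For the ReLU neuron with unit true slope and zero true intercept, $G=1/2$, $\kappa=1$, $\chi=2$ and $p(0)=1/\sqrt{2\pi}$. Hence
\[
\lambda=\sigma d/\pi,\qquad\Delta=2\,\mathsf E\,\mathsf U .
\]
For a fixed small $\sigma$, Corollary~\ref{cor:fixed} gives exponentially many local minimizers for every sufficiently large ratio $N/d$, whether that ratio is bounded or not. The one-to-one correspondence known for smooth losses \cite{MBM} is therefore not restored by any amount of data. Since $\Sigma(\alpha)<\log2$ for $\alpha<1/2$, the nearly optimal local minimizers are an exponentially small fraction of the total.

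\medskip
\noindent\textbf{Example 2.} For max-affine regression with $k\ge2$ orthonormal true slopes and zero true intercepts, $G=\mathrm{Id}/k$. On each of the $k(k-1)/2$ kink facets, $\kappa=\sqrt2$, $\chi=k$, and $p$ has integral $\sqrt2\int\phi^2\Phi^{k-2}$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. Integration by parts gives $k(k-1)\int\phi^2\Phi^{k-2}=\E\max_{i\le k}\xi_i$ for independent standard normal $\xi_i$. Thus
\[
\lambda=\frac{\sigma kd}{\sqrt{2\pi}}\;\E\max_{i\le k}\xi_i .
\]

In both examples, and for the general difference-max model, the exponentially many solutions lie within $O_P(\sigma^{3/2}d/N)$ of one another. This is far below the statistical scale $\sigma\sqrt{d/N}$. What looks numerically like one group of stationary values can therefore contain exponentially many distinct values, all belonging to statistically equivalent estimators.

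The typical count cannot be read from the mean. In case (b) of the theorem, Fatou's lemma gives $\liminf\E Z\ge\E2^\Pi=e^{\lambda_\infty}$, while the typical size for large $\lambda_\infty$ is $2^{(1+o(1))\lambda_\infty}$. Two cases remain open. One is noise that is not small, where the near samples interact strongly. The other is the removal of the condition $N^2\gg\sigma d^3$ for $k\ge2$, which we used only in the proof of Proposition~\ref{prop:backward}.

\begin{thebibliography}{99}
\bibitem{AHV} P.~W. Anderson, B.~I. Halperin and C.~M. Varma, \emph{Anomalous low-temperature thermal properties of glasses and spin glasses}, Philos. Mag., 25 (1972), pp.~1--9.
\bibitem{AMS} K. Asgari, A. Montanari and B. Saeed, \emph{Local minima of the empirical risk in high dimension: General theorems and convex examples}, arXiv:2502.01953, 2025.
\bibitem{AHW} P. Auer, M. Herbster and M.~K. Warmuth, \emph{Exponentially many local minima for single neurons}, in Advances in Neural Information Processing Systems 8, 1996.
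\bibitem{CP} Y. Cui and J.-S. Pang, \emph{On the finite number of directional stationary values of piecewise programs}, arXiv:1803.00190, 2018.
\bibitem{CPS} Y. Cui, J.-S. Pang and B. Sen, \emph{Composite difference-max programs for modern statistical estimation problems}, SIAM J. Optim., 28 (2018), pp.~3344--3374.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{EK} N. El Karoui, D. Bean, P.~J. Bickel, C. Lim and B. Yu, \emph{On robust regression with high-dimensional predictors}, Proc. Natl. Acad. Sci. USA, 110 (2013), pp.~14557--14562.
\bibitem{GPGR} A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran, \emph{Max-affine regression: Parameter estimation for Gaussian designs}, IEEE Trans. Inform. Theory, 68 (2022), pp.~1851--1885.
\bibitem{KL} H. Kanj and K. Lee, \emph{Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions}, arXiv:2605.06959, 2026.
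\bibitem{MBB} A. Maillard, G. Ben Arous and G. Biroli, \emph{Landscape complexity for the empirical risk of generalized linear models}, arXiv:1912.02143, 2019.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari, \emph{The landscape of empirical risk for nonconvex losses}, Ann. Statist., 46 (2018), pp.~2747--2774.
\bibitem{MS} A. Montanari and B. Saeed, \emph{Topological trivialization in non-convex empirical risk minimization}, arXiv:2602.14969, 2026.
\bibitem{QCLP} Z. Qi, Y. Cui, Y. Liu and J.-S. Pang, \emph{Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization}, arXiv:1910.02488, 2019.
\bibitem{Subag} E. Subag, \emph{The complexity of spherical $p$-spin models: A second moment approach}, Ann. Probab., 45 (2017), pp.~3385--3450.
\bibitem{TV} M. Telgarsky and A. Vattani, \emph{Hartigan's method: $k$-means clustering without Voronoi}, in Proceedings of AISTATS, 2010.
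\bibitem{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp.~210--268.
\bibitem{WDJ} P. Wang, M. D\'iaz and L. Jiang, \emph{Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization}, arXiv:2611.01384, 2026.
\end{thebibliography}

\end{document}
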